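# Well-posedness for arbitrary priors and generic observations in a quasilinear parabolic control problem with rough flux

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the determination of $v=(v_0,v_1,v_2)$ in the equation $y_t-\sum_i\partial_i[\lambda_i(y,v_0)\partial_iy]+\sum_iB_i(y,v_1)\partial_iy=f(x,t,v_2)$ by minimizing $J_\beta(v)=\|y-f_0\|_{L_2(S)}^2+\beta\|v-\omega\|^2$. Uniqueness is known for $\beta>0$ and a dense set of priors $\omega$. We assume that $\lambda_i,B_i$ are Lipschitz in $y$, that $f$ is bounded, and that the boundary flux is rough in time, which is a generic property. For **every** $\omega$, **every** $\beta\ge0$ and all observations $f_0$ outside countably many Lipschitz hypersurfaces, the optimal $\lambda_i,B_i$ are then unique on the range of temperatures reached on the curved part of the boundary. If the parametrization is weakly continuous and satisfies an injectivity condition, as power series in $y$ for $\lambda_i,B_i$ and in $t$ for $f$ do, there is exactly one optimal control.

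**AMS Subject Classification:** 49J20, 49K40, 35R30, 35K59

**Key Words:** optimal control, quasilinear parabolic equation, control in coefficients, uniqueness, single boundary measurement

## 1. Introduction

Controls enter the coefficients of a parabolic equation when temperature-dependent laws of conduction and convection are fitted to measurements on the surface of a body. The fit is usually stabilized by a penalty $\beta\|v-\omega\|^2$ with a chosen prior $\omega$. Farag, Talaat and Kamal [1] considered such a problem with controls in the diffusion, the convection and the source. Their Theorem 4.1 gives uniqueness for $\beta>0$ and a dense set of priors. It belongs to the generic theory of [2-4], and the differentiability theorems of [5, 6] give finer bounds on the exceptional priors. These results say nothing about a given prior or about $\beta=0$. Some data must be excluded in general [7]. If one fixes the prior and varies the observation instead, the abstract theory shows only that the optimal states have the same boundary values.

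Passing from these boundary values to the coefficients is an inverse problem with a single measurement. In one space dimension it has been treated by monotonicity [8, 9]. In several dimensions, one slowly varying experiment determines a scalar conductivity up to a prescribed error [10]. The exact results of [11-13], of which [12] includes convection, use infinitely many boundary inputs.

Here we prove that one rough flux determines all $2n$ Lipschitz functions $\lambda_i,B_i$ on the temperatures reached on the curved part of the boundary, even if the source is unknown (Theorem 4.4). This leads to our main result, Theorem 4.5. For a rough flux and a faithful parametrization (Definitions 2.3 and 2.4), the optimal control is unique for every prior, every $\beta\ge0$ and almost every observation. Without faithfulness, the optimal laws are still unique on the observed range. Thus the restriction on the prior is replaced by generic conditions on the experiment. Examples show that neither roughness nor faithfulness can be omitted.

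Several ideas in the proof have earlier sources. Oscillating test functions concentrated at a boundary point go back to Kohn and Vogelius [14]. Unknown lower order terms were removed by scaling in [11]. One irregular input replaces many inputs for the wave equation in [15], and equality of Cauchy data is used to force regularity in [16]. The scaling argument in Theorem 4.3 is in the manner of Simon [17].

## 2. Formulation of the Problem

Let $D\subset\mathbb R^n$ be a bounded domain with boundary $\Gamma$ and outer unit normal $\nu$. Put $\Omega=D\times(0,T)$, $S=\Gamma\times(0,T)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $B=(B_1,\dots,B_n)$. The state equation is

$$
\begin{gathered}
y_t-\operatorname{div}(\Lambda(y,v_0)\nabla y)+B(y,v_1)\cdot\nabla y=f(x,t,v_2)\quad\text{in }\Omega,\\
y(\cdot,0)=\phi,\qquad \nu\cdot\Lambda(y,v_0)\nabla y=g\quad\text{on }S.
\end{gathered}\tag{1}
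$$

Given $f_0\in L_2(S)$, $\beta\ge0$ and $\omega\in l_2^3$, we minimize

$$
J_\beta(v)=\|y-f_0\|_{L_2(S)}^2+\beta\sum_{m=0}^2\|v_m-\omega_m\|_{l_2}^2 \tag{2}
$$

over $v\in V=V_0\times V_1\times V_2$, subject to

$$
\nu_0\le\lambda_i(s,v_0)\le\mu_0,\quad \nu_1\le B_i(s,v_1)\le\mu_1\quad(r_1\le s\le r_2),\qquad r_1\le y\le r_2. \tag{3}
$$

Here $\nu_0>0$, and the sets $V_m\subset l_2$ are closed, bounded and convex. In [1] they are balls. We fix $\sigma\in[0,1)$ and set

$$
q=\frac{2(n+2)}{1-\sigma},\qquad \alpha=1-\frac{n+2}{q}=\frac{1+\sigma}{2}.
$$

**Assumption 2.1.** $\Gamma$ is of class $C^2$, $\phi$ is Lipschitz, and $g\in L_q(S)$.

**Assumption 2.2.** There is $C_0$ such that, for every $v\in V$, the functions $\lambda_i,B_i$ are $C_0$-Lipschitz on $[r_1,r_2]$, the function $f$ is measurable, and

$$
|f|\le C_0,\qquad |f(x,t)-f(x,t')|\le C_0|t-t'|^{\sigma/2}.
$$

For $\sigma=0$ this requires only that the sources be uniformly bounded.

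**Assumption 2.3.** For all $s\in[r_1,r_2]$ and $\eta\in L_2(\Omega)$, the maps $v_0\mapsto\Lambda(s,v_0)$, $v_1\mapsto B(s,v_1)$ and $v_2\mapsto\int_\Omega f(\cdot,v_2)\eta$ are continuous.

**Assumption 2.4.** At least one control is admissible in the sense of Definition 2.2.

We need neither the differentiability in $v$ nor the pointwise bound on $\nabla y$ used in [1].

**Definition 2.1.** A *system* is a triple $(\Lambda(s),B(s),f(x,t))$ obeying the coefficient bounds in (3) and Assumption 2.2. It need not come from a control. A *state* of the system is a function $y\in L_2(0,T;W_2^1(D))\cap C([0,T];L_2(D))$ with values in $[r_1,r_2]$ such that

$$
\int_\Omega\big[-y\eta_t+\Lambda(y)\nabla y\cdot\nabla\eta+(B(y)\cdot\nabla y-f)\eta\big]=\int_D\phi\,\eta(\cdot,0)+\int_Sg\eta \tag{4}
$$

for all $\eta\in W_2^1(\Omega)$ with $\eta(\cdot,T)=0$.

**Definition 2.2.** A control is *admissible* if it defines a system that has a state. Problem (1)-(3) is *well-posed* if it has exactly one solution and every minimizing sequence converges to that solution in norm.

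Let $\Gamma_*$ be the open set of points of $\Gamma$ with nonzero Gauss curvature, with $\Gamma_*=\Gamma$ for $n=1$. It is nonempty, since it contains the points of $\Gamma$ farthest from the origin. The *observed range* of a continuous function $y$ on $\overline S$ is

$$
I(y)=y(\overline{\Gamma_*}\times[0,T]).
$$

**Definition 2.3.** The control $v_m$ is *weakly continuous* if its maps in Assumption 2.3 are weakly sequentially continuous. It is *faithful* if it is weakly continuous and satisfies the relevant condition below.

- For $m=0$: if $\Lambda(\cdot,v_0)$ and $\Lambda(\cdot,\tilde v_0)$ agree on $\phi(\Gamma_*)$ and on some nondegenerate interval, then $v_0=\tilde v_0$.
- For $m=1$: the same holds with $B$ in place of $\Lambda$.
- For $m=2$: the map $v_2\mapsto f(\cdot,v_2)\in L_2(\Omega)$ is injective, and all differences $f(\cdot,t,v_2)-f(\cdot,t,\tilde v_2)$ lie in one finite-dimensional space $X$ of Lipschitz functions on which restriction to $\Gamma$ is injective.

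For example, all three controls are faithful if

$$
\lambda_i=\lambda_i^0(s)+\sum_{k\ge0}v_{0,nk+i}\frac{s^k}{k!},\qquad
B_i=B_i^0(s)+\sum_{k\ge0}v_{1,nk+i}\frac{s^k}{k!},\qquad
f=f^0(x,t)+\sum_{k\ge0}v_{2,k+1}\frac{t^k}{k!}.
$$

If the laws are unknown only on $\phi(\Gamma_*)$, every injective weakly continuous parametrization of them is faithful.

To define roughness, fix $P=(x_0,t_0)\in S$, put $e=-\nu(x_0)$, and measure time from $t_0$. Near $x_0$ we use the coordinates

$$
x=x_0+x'+(h+\gamma(x'))e,\qquad x'\perp e,
$$

in which $D$ is given by $h>0$. Here $\gamma\in C^2$, $\gamma(0)=0$ and $\nabla\gamma(0)=0$.

Let $\mathcal T$ consist of the complex Schwartz functions $\psi(x',t)$ whose Fourier transform $\hat\psi(\xi,\tau)$ vanishes for $\tau$ outside some compact subset of $\mathbb R\setminus\{0\}$. In particular, $\int\psi\,dt=0$. Take a smooth cutoff $\chi=\chi_1(x',h)\chi_2(t)$ with small support, equal to $1$ near the origin, and set

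$$
[u,\psi]_\rho=\rho^{-n-1}\int_{h=0}\chi\,u\,\psi(x'/\rho,t/\rho^2)\,dx'dt.
$$

For integrable $u$, a change of $\chi$ changes this by $O(\rho^\infty)$, that is, by $O(\rho^k)$ for every $k$, as $\rho\to0$.

**Definition 2.4.** The point $P$ is *regular* for $g$ if $[g,\psi]_\rho=O(\rho^\sigma)$ for all $\psi\in\mathcal T$, and *singular* otherwise. The flux $g$ is *rough* if its singular points are dense in $S$.

We use two results of linear theory. Let $A$ be a bounded, measurable, symmetric, uniformly positive matrix on $\Omega$. Let $u$ be the energy solution of $u_t-\operatorname{div}(A\nabla u)=\mathcal F$, with the natural boundary condition and $u(\cdot,0)=0$, where $\mathcal F\in L_q(0,T;W^1_{q'}(D)^*)$, $q>n+2$ and $q'=q/(q-1)$. Then $u$ is Hölder continuous on $\overline\Omega$ [18]. If $A$ is continuous on $\overline\Omega$, then $\nabla u\in L_q(\Omega)$ [19, 20].

## 3. The Existence Theorem

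Theorem 3.3 of [1] asserts existence for all data. Its proof applies the Weierstrass theorem to balls of $l_2$, which are not compact, and the assertion needs a further hypothesis.

**Example 3.1.** Let the $V_m$ be unit balls. Take $\lambda_i=B_i=\phi=1$, $g=0$, $[r_1,r_2]=[1,1+T]$, $\omega=0$, and

$$
f=c(v_2)=\sum_{k\ge1}(1-2^{-k})v_{2,k}^2.
$$

Then $y=1+ct$, with $0\le c<1$ and $c\le\|v_2\|^2$. Put $A_0=|\Gamma|T^3/3$ and $f_0=1+(1+\beta/(2A_0))t$. We obtain

$$
J_\beta(v)\ge A_0(1-c)^2+\beta+\frac{\beta^2}{4A_0}>\beta+\frac{\beta^2}{4A_0}.
$$

The last number is approached when $v_0=v_1=0$ and $v_2$ runs through the coordinate vectors. Hence there is no solution, whatever $\beta\ge0$ was chosen.

Weak continuity restores existence. We first establish three properties of states.

**Theorem 3.1.** *Every state satisfies $\nabla y\in L_q(\Omega)$ and $y\in C^{\alpha,\alpha/2}(\overline\Omega)$.*

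*Proof.* Let $b$ be a primitive of $B$, so that $B(y)\cdot\nabla y=\operatorname{div}b(y)$. Then $y-\phi$ solves the linear problem of Section 2 with $A=\Lambda(y)$ and

$$
\langle\mathcal F,\eta\rangle=\int_D\big[f\eta+(b(y)-\Lambda(y)\nabla\phi)\cdot\nabla\eta\big]+\int_\Gamma(g-b(y)\cdot\nu)\eta.
$$

Since $y$ is bounded, the trace theorem gives $\mathcal F\in L_q(0,T;W^1_{q'}(D)^*)$. Thus $y$ is continuous. Consequently $A$ is continuous and $\nabla y\in L_q$.

Now $y_t=\operatorname{div}F_1+F_2$ with $F_1,F_2\in L_q$. The parabolic Poincaré inequality bounds the mean oscillation of $y$ on cylinders of radius $r$, intersected with $\Omega$, by $Cr^{1-(n+2)/q}$. Campanato's criterion gives the Hölder estimate. ∎

**Theorem 3.2.** *Let $y,\tilde y$ be states of $(\Lambda,B,f)$ and $(\Lambda,B,\tilde f)$. Suppose that either*

*(i) $f=\tilde f$, or*

*(ii) $y=\tilde y$ on $S$ and $(f-\tilde f)(\cdot,t)\in X$ for almost all $t$, with $X$ as in Definition 2.3.*

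*Then $y=\tilde y$ and $f=\tilde f$.*

*Proof.* Write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the norms of $L_2(D)$ and $W_2^1(D)$, and let $1/r=1/2-1/q$. Since $n/q<1/2$, the trace and Gagliardo–Nirenberg inequalities give

$$
\|u\|_{L_2(\Gamma)}+\|u\|_{L_r(D)}\le C\|u\|_0^{1/2}\|u\|_1^{1/2}. \tag{5}
$$

Put $z=y-\tilde y$, $U=\int_0^t(f-\tilde f)\,dt'$ and $u=z-U$. In case (i), $U=0$. In case (ii), $U(\cdot,t)\in X$ and $U=-u$ on $\Gamma$. In both cases $\|U\|_{W^1_\infty(D)}\le C\|u\|_{L_2(\Gamma)}$.

Subtract the two equations and test with $u$. The sources cancel against $U_t$. With $G(t)=1+\|\nabla\tilde y(t)\|_{L_q(D)}$, we get

$$
\frac12\frac d{dt}\|u\|_0^2+\nu_0\|\nabla u\|_0^2
\le C\big(\|\nabla U\|_0+G\|z\|_{L_r}+\|u\|_0\big)\|u\|_1
\le CG\|u\|_0^{1/2}\|u\|_1^{3/2}.
$$

Young's inequality yields $\frac d{dt}\|u\|_0^2\le CG^4\|u\|_0^2$. The function $G^4$ is integrable by Theorem 3.1, and $u(\cdot,0)=0$. Hence $u=0$, and then $U=0$. ∎

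In particular, an admissible control $v$ has exactly one state $y(v)$.

**Theorem 3.3.** *Every sequence of systems with states $y^k$ has a subsequence along which $\Lambda^k\to\Lambda$ and $B^k\to B$ uniformly, $f^k\rightharpoonup f$ in $L_2(\Omega)$, and $y^k\to y$ in $L_2(S)$. The limit $(\Lambda,B,f)$ is a system, and $y$ is its state.*

*Proof.* The laws converge along a subsequence by the Arzelà–Ascoli theorem. The sources lie in a closed, bounded, convex subset of $L_2(\Omega)$, which is weakly compact.

The energy estimate bounds $y^k$ in $L_2(0,T;W_2^1)$ and $y^k_t$ in $L_2(0,T;(W_2^1)^*)$. By the Aubin–Lions lemma we may assume that $y^k\to y$ in $L_2(\Omega)$ and almost everywhere, with weak convergence of the gradients. Inequality (5) gives convergence in $L_2(S)$. Since $\Lambda^k(y^k)$ and $B^k(y^k)$ converge boundedly almost everywhere, we can pass to the limit in (4). ∎

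**Theorem 3.4.** *If the three controls are weakly continuous, problem (1)-(3) has a solution for all $f_0$, $\omega$ and $\beta\ge0$. Every weak limit of a minimizing sequence is a solution, and for $\beta>0$ it is a limit in norm.*

*Proof.* The set $V$ is weakly compact. Let $v^k\rightharpoonup v$ be minimizing. Every limit system in Theorem 3.3 is the system of $v$. Hence $v$ is admissible and $y(v^k)\to y(v)$ in $L_2(S)$. Weak lower semicontinuity of the norm shows that $v$ is optimal. If $\beta>0$, it follows that $\|v^k-\omega\|\to\|v-\omega\|$, so $v^k\to v$. ∎

## 4. The Uniqueness Theorem

We begin by showing that rough fluxes are typical and can be written down explicitly.

**Theorem 4.1.** *The rough fluxes form a residual subset of $L_q(S)$ and, if $\sigma>0$, of $C(\overline S)$. Moreover, let $0<\theta<\sigma$ and $\varepsilon\ne0$, and let $g^0$ be bounded and uniformly Hölder continuous of order $\sigma/2$ in $t$. Then*

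$$
g=g^0+\varepsilon\sum_{j\ge1}2^{-j\theta}\cos(4^jt) \tag{6}
$$

*is rough.*

*Proof.* Fix $P$ and $0\ne\psi\in\mathcal T$. The functional $g\mapsto\rho^{-\sigma}[g,\psi]_\rho$ has norm of order $\rho^{-\sigma-(n+1)/q}$ on $L_q(S)$ and of order $\rho^{-\sigma}$ on $C(\overline S)$. By the Banach–Steinhaus theorem, $P$ is singular for a residual set of $g$. Intersect these sets over a countable dense set of points $P$.

For (6), take $\psi=\psi_1(x')\psi_2(t)$ with $\int\psi_1=1$. Choose $\psi_2$ so that $\int\psi_2(t)e^{i\tau t}dt$ equals $1$ at $\tau=1$ and vanishes outside $(1/2,2)$. Since $\psi$ has zero mean in time, $[g^0,\psi]_\rho=O(\rho^\sigma)$. For $\rho=2^{-j}$ only the $j$th term of the series contributes, up to $O(\rho^\infty)$. Thus

$$
|[g,\psi]_\rho|=\tfrac12|\varepsilon|\rho^\theta+O(\rho^\sigma),
$$

and every point is singular. ∎

Roughness is compatible with Assumption 2.4. For instance, suppose that an admissible control has constant laws and that its state for $g^0$ stays strictly between $r_1$ and $r_2$ on $\overline\Omega$. By linearity, this control remains admissible for (6) when $\varepsilon$ is small.

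We next compare a state with its flux near a point $P\in S$, in the coordinates of Section 2. Put

$$
\Lambda_0=\Lambda(y(P)),\qquad a=e\cdot\Lambda_0e,\qquad c=e\cdot\Lambda_0\xi,\qquad
\kappa=\big(a\,\xi\cdot\Lambda_0\xi-c^2-ia\tau\big)^{1/2},\qquad \mu=\frac{\kappa+ic}{a},
$$

with the principal square root. The form $a\,\xi\cdot\Lambda_0\xi-c^2$ is positive definite on $e^\perp$. Hence $\operatorname{Re}\kappa\ge C^{-1}(|\xi|+|\tau|^{1/2})$.

A smooth symbol $k(\xi,\tau)$ on $\tau\ne0$ acts on $\mathcal T$ as a Fourier multiplier if it and its derivatives grow at most polynomially in $\xi$, locally uniformly in $\tau$. We write this action as $k\psi$. If $1/k$ also has such a polynomial bound, the action is bijective. This applies to $\kappa$.

Let $E\psi(x',h,t)$ have partial Fourier transform $e^{-\mu h}\hat\psi$. It is a Schwartz function on $\{h\ge0\}$ with zero mean in time. For any Schwartz function $w$ on this half-space, set

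$$
w_\rho=w(x'/\rho,h/\rho,t/\rho^2),\qquad \{u,w\}_\rho=\rho^{-n-2}\int_{h>0}\chi\,u\,w_\rho .
$$

Gradients in these coordinates are $\nabla=\nabla_{x'}+e\,\partial_h$.

**Theorem 4.2.** *For every state $y$, every $\psi\in\mathcal T$ and every $\delta\in\mathbb R^n$,*

$$
\rho^{-1}[y,\psi]_\rho=[g,\kappa^{-1}\psi]_\rho+O(\rho^\sigma), \tag{7}
$$

$$
\{\delta\cdot\nabla y,E\psi\}_\rho=-\Big[g,\frac{\ell}{2\kappa^2}\psi\Big]_\rho+O(\rho^\sigma), \tag{8}
$$

*where $\ell=(\delta\cdot e)\kappa+i(a\,\delta\cdot\xi-c\,\delta\cdot e)$.*

*Proof.* Put $d=|x'|+h+|t|^{1/2}$. For $u\in L_q$ and $p\ge0$, Hölder's inequality gives

$$
\rho^{-n-2}\int_{h>0} d^p\,|\chi u w_\rho|\le C\rho^{p+\alpha-1}. \tag{9}
$$

The change of coordinates has Jacobian $1$, and its differential differs from the identity by $O(|x'|)$. By Theorem 3.1, identity (4) for $\eta$ supported near $P$ becomes

$$
\int_{h>0}(-y\eta_t+\Lambda_0\nabla y\cdot\nabla\eta)-\int_{h=0}g\eta
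=\int_{h>0}(R\cdot\nabla\eta+R_0\eta)+\int_{h=0}R_1\eta,
$$

with

$$
|R|\le Cd^\alpha|\nabla y|,\qquad |R_0|\le C(1+|\nabla y|),\qquad |R_1|\le C|x'|^2|g|.
$$

Take $\eta=\rho^{-n-1}\chi w_\rho$. By (9) and its boundary analogue, the three terms on the right are $O(\rho^{2\alpha-1})$, $O(\rho^\alpha)$ and $O(\rho^{2-(n+1)/q})$. Each is $O(\rho^\sigma)$. Terms containing derivatives of $\chi$ are $O(\rho^\infty)$. Integration by parts on the left therefore gives

$$
\rho^{-1}\{y,L^*w\}_\rho+\rho^{-1}[y,\mathcal Nw]_\rho=[g,w|_{h=0}]_\rho+O(\rho^\sigma), \tag{10}
$$

where $L^*=-\partial_t-\operatorname{div}\Lambda_0\nabla$ and $\mathcal Nw=-e\cdot\Lambda_0\nabla w|_{h=0}$.

The number $\mu$ solves $a\mu^2-2ic\mu-\xi\cdot\Lambda_0\xi+i\tau=0$. Hence $L^*E\psi=0$ and $-e\cdot\Lambda_0\nabla E\psi=E(\kappa\psi)$. Taking $w=E(\kappa^{-1}\psi)$ in (10) proves (7).

Next take $w=hE((2\kappa)^{-1}\psi)$. Then $L^*w=E\psi$, $w|_{h=0}=0$ and $\mathcal Nw=-a(2\kappa)^{-1}\psi$. Thus

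$$
\rho^{-1}\{y,E\psi\}_\rho=\rho^{-1}\Big[y,\frac a{2\kappa}\psi\Big]_\rho+O(\rho^\sigma). \tag{11}
$$

Finally, integration by parts gives

$$
\{\delta\cdot\nabla y,E\psi\}_\rho=-\rho^{-1}\{y,E((i\delta\cdot\xi-\mu\,\delta\cdot e)\psi)\}_\rho-\rho^{-1}(\delta\cdot e)[y,\psi]_\rho+O(\rho^\infty).
$$

Apply (11) and then (7). Since $a(i\delta\cdot\xi-\mu\,\delta\cdot e)+2\kappa\,\delta\cdot e=\ell$, we obtain (8). ∎

**Theorem 4.3.** *Let $y,\tilde y$ be states of $(\Lambda,B,f)$ and $(\tilde\Lambda,\tilde B,\tilde f)$ with the same flux $g$. Suppose that their traces agree near a singular point $P=(x_0,t_0)$ of $g$. Put $s=y(P)$ and $\nu=\nu(x_0)$. Then:*

*(i) $\nu\cdot(\Lambda(s)-\tilde\Lambda(s))\nu=0$;*

*(ii) if $\Lambda=\tilde\Lambda$ near $s$, then $(B(s)-\tilde B(s))\cdot\nu=0$.*

*Proof.* (i) Subtracting the two versions of (7) gives $[g,k\psi]_\rho=O(\rho^\sigma)$ for every $\psi\in\mathcal T$, where

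$$
k=\frac1\kappa-\frac1{\tilde\kappa}=\frac{\tilde\kappa^2-\kappa^2}{\kappa\tilde\kappa(\kappa+\tilde\kappa)}.
$$

The imaginary part of the numerator is $(a-\tilde a)\tau$. If $a\ne\tilde a$, then $k$ acts bijectively on $\mathcal T$, so $P$ is regular. Hence $a=\tilde a$.

(ii) Put $z=y-\tilde y$ and $\bar\lambda_i=\int_0^1\lambda_i(\tilde y+\vartheta z)\,d\vartheta$. Near $P$, in the original coordinates,

$$
\lambda_i(y)\partial_iy-\tilde\lambda_i(\tilde y)\partial_i\tilde y=\partial_i(\bar\lambda_iz),\qquad |\bar\lambda_i-\lambda_i(s)|\le Cd^\alpha.
$$

Subtract the two identities (4) and integrate by parts. The fluxes cancel and $z$ has zero trace near $P$, so no boundary term remains. For every $C^2$ function $\eta$ supported near $P$,

$$
\int_\Omega z\Big(-\eta_t-\sum_i\bar\lambda_i\partial_i^2\eta\Big)=\int_\Omega F\eta. \tag{12}
$$

Here, with $\tilde b$ a primitive of $\tilde B$,

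$$
F=(f-\tilde f)-(B-\tilde B)(y)\cdot\nabla y-\operatorname{div}\big(\tilde b(y)-\tilde b(\tilde y)\big)\in L_q(\Omega). \tag{13}
$$

*Step 1: decay of $z$.* Move $P$ to the origin. Outside $D$, extend $z$ and $F$ by zero and $\bar\lambda_i$ by $\lambda_i(s)$. Then (12) says that

$$
z_t-\sum_i\partial_i^2(\bar\lambda_iz)=F
$$

in some full cylinder $Q_{r_0}$, where $Q_r=\{|x|<r,\ |t|<r^2\}$. We claim that

$$
H(r):=\Big(r^{-n-2}\int_{Q_r}z^2\Big)^{1/2}\le Cr^{1+\alpha}. \tag{14}
$$

Suppose not, and let $\rho_k$ maximize $\Theta(r)=r^{-1-\alpha}H(r)$ on $[1/k,r_0]$. Then $\Theta(\rho_k)\to\infty$, $\rho_k\to0$ and, for large $k$, $H(2\rho_k)\le4H(\rho_k)$. The functions

$$
z_k(x,t)=z(\rho_kx,\rho_k^2t)/H(\rho_k)
$$

have norm $1$ in $L_2(Q_1)$ and are bounded in $L_2(Q_2)$. In their equations the coefficients $\bar\lambda_{ik}$ tend uniformly to $\lambda_i(s)$. The right-hand sides have $L_q$ norm at most $\|F\|_{L_q}/\Theta(\rho_k)$, which tends to zero.

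Every weak limit therefore solves $u_t=\operatorname{div}\Lambda_0\nabla u$ in $Q_2$ and vanishes for $x\cdot e<0$. Such a solution is analytic in $x$, so it is zero. Hence $z_k\rightharpoonup0$.

Take $\zeta\in C_c^\infty(Q_2)$ equal to $1$ on $Q_1$, and put $u_k=\zeta z_k$. Then

$$
(\partial_t-\operatorname{div}\Lambda_0\nabla)u_k=\sum_i\partial_i^2A_{ik}+\sum_i\partial_iG_{ik}+G_{0k},
$$

where $A_{ik}=(\bar\lambda_{ik}-\lambda_i(s))u_k\to0$ in $L_2$ and all $G_{ik}$ are bounded in $L_2$. Take the Fourier transform in $\mathbb R^{n+1}$. For $K\ge1$, the $L_2$ norm of $\hat u_k$ on $\{|\tau|+|\xi|^2\ge K\}$ is at most $o(1)+CK^{-1/2}$. On the bounded complement, $\hat u_k\to0$ pointwise and boundedly, by weak convergence. Thus $u_k\to0$ in $L_2$. This contradicts the normalization and proves (14).

Summing (14) over dyadic cylinders gives, for Schwartz $w$ and $p\ge0$,

$$
\rho^{-n-2}\int_{h>0} d^p\,|\chi zw_\rho|\le C\rho^{p+1+\alpha}. \tag{15}
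$$

*Step 2: the convection term.* Insert $\eta=\rho^{-n-2}\chi(E\psi)_\rho$ in (12). In the coordinates $(x',h,t)$, the operator on the left differs from $L^*$ by second order spatial terms with coefficients $O(d^\alpha)$ and first order terms with bounded coefficients. Since $L^*E\psi=0$, estimate (15) bounds the left side by

$$
C\rho^{1+\alpha}(\rho^{\alpha-2}+\rho^{-1})=O(\rho^\sigma).
$$

Consider the three terms of (13). The first contributes $O(\rho^\sigma)$, by Assumption 2.2 and the zero time mean of $E\psi$. In the third we integrate by parts, again without a boundary term. Since $|\tilde b(y)-\tilde b(\tilde y)|\le C|z|$, it contributes $O(\rho^\alpha)$ by (15). By (9), the second contributes

$$
-\{\delta\cdot\nabla y,E\psi\}_\rho+O(\rho^\sigma),\qquad \delta=B(s)-\tilde B(s).
$$

It now follows from (8) that $[g,\ell\kappa^{-2}\psi]_\rho=O(\rho^\sigma)$ for every $\psi\in\mathcal T$. But $\operatorname{Re}\ell=(\delta\cdot e)\operatorname{Re}\kappa$. If $\delta\cdot e\ne0$, the multiplier $\ell\kappa^{-2}$ is bijective and $P$ is regular. Hence $\delta\cdot e=0$. ∎

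**Theorem 4.4.** *Let $g$ be rough, and let $\Sigma\subset\Gamma_*\times(0,T)$ be open and nonempty. Suppose that the states $y,\tilde y$ of two systems with flux $g$ agree on $\Sigma$. Their sources and their Lipschitz initial values may differ. Then $y(\Sigma)$ contains a nondegenerate interval, and*

$$
\Lambda=\tilde\Lambda,\qquad B=\tilde B\qquad\text{on }y(\Sigma).
$$

*Proof.* Theorems 4.2 and 4.3 do not use equality of the initial values. By Theorem 4.3(i), density of the singular points and continuity,

$$
\nu\cdot(\Lambda-\tilde\Lambda)(y)\,\nu=0\quad\text{on }\Sigma. \tag{16}
$$

Let $U=\Gamma'\times(t',t'')$ be any nonempty open product subset of $\Sigma$. If $y$ were independent of $t$ on $U$, then $[y,\psi]_\rho=O(\rho^\infty)$ at each point of $U$. By (7), all these points would be regular, which is impossible. Hence there are points of $U$ and numbers $s_1,s_2$ with

$$
y(x_1,t_1)<s_1<s_2<y(x_1,t_2).
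$$

For all $x$ in a neighbourhood $\Gamma''\subset\Gamma'$ of $x_1$, the function $y(x,\cdot)$ takes every value $s\in(s_1,s_2)$ on $(t',t'')$.

The Gauss curvature is nonzero on $\Gamma''$, so its normals fill an open subset of the unit sphere. A linear or quadratic form that vanishes on such a set is zero. For $n=1$ this is immediate. Thus (16) gives $\Lambda=\tilde\Lambda$ on $(s_1,s_2)$.

Theorem 4.3(ii) now applies at the singular points of the open set $U\cap\{s_1<y<s_2\}$. By continuity, $(B-\tilde B)(y)\cdot\nu=0$ throughout that set. Varying the normal as before gives $B=\tilde B$ on $(s_1,s_2)$.

Every $U$ therefore contains a point $P$ such that both pairs of laws agree at $y(P)$. Continuity completes the proof. ∎

We can now prove the main result. Call a subset of $L_2(S)$ *negligible* if it is covered by countably many graphs, over closed hyperplanes, of differences of Lipschitz convex functions. Such a set is meagre and is null for every nondegenerate Gaussian measure [21]. A continuous convex function on a separable Hilbert space is Gâteaux differentiable outside a negligible set [6] and Fréchet differentiable on a residual set [5].

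**Theorem 4.5.** *Let Assumptions 2.1–2.4 hold and let $g$ be rough. For every $\beta\ge0$ and every $\omega\in l_2^3$ there is a negligible set $N=N(\beta,\omega)$ such that the following statements hold for all $f_0\notin N$.*

*(a) There are $y^*\in C(\overline S)$ and functions $\Lambda^*,B^*$ on $I(y^*)$ such that every minimizing sequence satisfies*

$$
y(v^k)\to y^*\ \text{ in }L_2(S),\qquad
\Lambda(\cdot,v_0^k)\to\Lambda^*,\quad B(\cdot,v_1^k)\to B^*\ \text{ uniformly on }I(y^*).
$$

*The set $I(y^*)$ contains $\phi(\Gamma_*)$ and a nondegenerate interval.*

*(b) If the three controls are faithful, problem (1)-(3) has exactly one solution, and every minimizing sequence converges weakly to it. If also $\beta>0$, the problem is well-posed.*

*(c) Faithfulness is not needed for well-posedness if $\beta>0$, the laws are affine in the controls, $f=0$, $\phi$ is constant, and $\Gamma_*$ is dense in $\Gamma$.*

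*When only some controls are faithful, their priors may still be arbitrary:*

*(d) Let $\beta>0$, and let $M\subset\{0,1,2\}$ contain the indices of all controls that are not faithful. Fix any $\omega_m$ for $m\notin M$. Then the problem is well-posed for a residual set of data $(f_0,(\omega_m)_{m\in M})$.*

*Proof.* All infima and suprema below are over admissible controls.

(a) The function

$$
\Phi(f_0)=\|f_0\|_{L_2(S)}^2-\inf_vJ_\beta(v)
=\sup_v\Big[2(f_0,y(v))_{L_2(S)}-\|y(v)\|_{L_2(S)}^2-\beta\|v-\omega\|^2\Big]
$$

is convex and Lipschitz. Let $N$ be the set where it is not Gâteaux differentiable, and fix $f_0\notin N$.

If $v^k$ is minimizing, with $\varepsilon_k=J_\beta(v^k)-\inf J_\beta$, then

$$
2(u,y(v^k))_{L_2(S)}\le\Phi(f_0+u)-\Phi(f_0)+\varepsilon_k\qquad(u\in L_2(S)). \tag{17}
$$

Consider any limit system obtained from a minimizing sequence by Theorem 3.3. By (17), twice the trace of its state is a subgradient of $\Phi$ at $f_0$. That trace therefore equals $y^*:=\frac12\Phi'(f_0)$, which is continuous by Theorem 3.1.

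Apply Theorem 4.4 with $\Sigma=\Gamma_*\times(0,T)$. All limit systems have the same laws on $y^*(\Sigma)$, and hence on its closure $I(y^*)$. This set contains a nondegenerate interval and the initial values $\phi(\Gamma_*)$. Since every subsequence has a further subsequence with these same limits, the whole sequence converges as stated.

(b) A solution exists by Theorem 3.4. Let $v,\tilde v$ be two solutions. By (a), applied to constant sequences, they have the same trace and the same laws on $I(y^*)$. Faithfulness gives $v_0=\tilde v_0$ and $v_1=\tilde v_1$. Theorem 3.2(ii) then shows that the sources coincide, so $v_2=\tilde v_2$. The convergence statements follow from weak compactness of $V$ and Theorem 3.4.

(c) Continuous affine functions on closed convex sets are weakly continuous, so Theorem 3.4 applies. It remains to prove uniqueness. Let $v,\tilde v$ be solutions. Their laws agree on $I(y^*)=y^*(\overline S)$. This set is an interval, because each $y^*(\{x\}\times[0,T])$ is an interval containing the constant $\phi$. By the maximum principle it contains all values of $y(v)$ in $\Omega$.

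Consequently $y(v)$ is also the state of $(v+\tilde v)/2$, and this control is admissible. Strict convexity of the penalty forces $v=\tilde v$.

(d) Put $p=(f_0,(\omega_m)_{m\in M})$ and

$$
\Phi(p)=\|f_0\|_{L_2(S)}^2+\beta\sum_{m\in M}\|\omega_m\|^2-\inf_vJ_\beta(v).
$$

This is a supremum of affine functions with bounded gradients $Y(v)=2(y(v)|_S,(\beta v_m)_{m\in M})$. Let $p$ be a point of Fréchet differentiability. The analogue of (17) gives, for every minimizing sequence and every $r>0$,

$$
\|Y(v^k)-\Phi'(p)\|\le\frac{\varepsilon_k}{r}+\frac1r\sup_{\|u\|=r}\big[\Phi(p+u)-\Phi(p)-(\Phi'(p),u)\big].
$$

Let $k\to\infty$ and then $r\to0$. The traces and the components $v_m^k$, $m\in M$, converge in norm to limits independent of the sequence.

The other components converge weakly along a subsequence. By Assumption 2.3 and their weak continuity, the proof of Theorem 3.4 shows that the limit is a solution and that convergence holds in norm. Any two solutions have the same trace and the same components with $m\in M$. Theorem 4.4 and faithfulness identify the remaining ones among $v_0,v_1$. If $2\notin M$, Theorem 3.2(ii) then identifies $v_2$. ∎

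**Corollary 4.1.** *In cases (b) and (c), let $(f_0^k,\omega^k,\beta_k)\to(f_0,\omega,\beta)$ in norm, with $\beta_k\ge0$ and $f_0\notin N(\beta,\omega)$. Then any solutions $v^k$ of the perturbed problems converge to the solution of the limit problem, weakly if $\beta=0$ and in norm if $\beta>0$.*

*Proof.* The functionals converge uniformly on the admissible set, so $v^k$ is a minimizing sequence for the limit problem. ∎

Faithfulness cannot simply be dropped from (b): if $\beta=0$ and the equation does not depend on one of the controls, every value of that control is optimal. Roughness cannot be dropped either, even for $\beta>0$.

**Example 4.1.** Take $D=(0,1)$, $T=1$, $[r_1,r_2]=[1,6]$, $V_0=\{0\}$, and $V_1=V_2=[-1,1]$, viewed as segments in $l_2$. Let

$$
\lambda=1,\quad B=2+v_1^3,\quad f=2-v_2^3,\quad \phi=3+x,\quad g=\nu,\quad \omega=0,
$$

with the coefficient bounds in (3) inactive. All controls are faithful, and $y=3+x-(v_1^3+v_2^3)t$.

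For all small $\beta>0$ and all $f_0$ near the trace of $3+x-t/2$, every solution has $0<v_1^3+v_2^3<1$. It cannot have $v_1=v_2$, because $(2^{1/3}v_1,0)$ gives the same state with a smaller penalty. Interchanging $v_1$ and $v_2$ therefore gives a second solution. For this smooth flux, uniqueness fails on an open set of observations.

## 5. Conclusion

For a rough flux and faithful controls, the dense set of priors in [1] can be replaced by the whole space, and uniqueness extends to $\beta=0$. For each prior and each $\beta$, the excluded observations lie on countably many Lipschitz hypersurfaces, so data with nondegenerate Gaussian noise in $L_2(S)$ avoid them with probability one. Without faithfulness, all minimizing sequences still determine the same diffusion and convection laws on the observed range.
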